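# Spectral Recovery of a Common Mechanism Behind Arbitrary Convex Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

In common mechanism regression (CMR), each of $I$ tasks has $T$ labeled images with $B$ bands and $P$ pixels, and every label depends on the same $R$ combinations of the bands. Gigi et al. showed that, for linear local models, these combinations can be recovered even when the local models cannot. We ask how complicated the local models may become before this effect is lost. We allow each task an arbitrary quasiconvex local model, a class that takes $2^{\Omega(\sqrt{RP})}$ samples to learn. A closed form spectral algorithm still recovers the common mechanism from two samples per task. It finds $R$ band combinations that preserve the labels, to any fixed accuracy, from $O(R^2BP)$ samples in total. If every direction of the mechanism has constant influence on the labels, it reaches angle $\epsilon$ from $O(BP/\epsilon^2)$ samples. The second bound is optimal up to constants for $2\le T\le P$. Both are optimal up to logarithms for all $T\ge2$, once $RP$ is at least polylogarithmic in the sample size. With one sample per task, recovery is impossible.

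## 1 Introduction

A gauged river site supplies few labeled satellite images. The CMR model of Gigi et al. [1] pools many sites by writing
$$y_{it}=\operatorname{tr}(W^TX_{it}V_i).$$
The shared matrix $W\in\mathbb R^{B\times R}$ describes how water reflects light, and $V_i$ describes site $i$. Their algorithm recovers $W$ even when $T$ is far too small to determine $V_i$. For bounded $T$ and $R$, it needs about $BP$ samples in total, up to logarithms.

The physics gives a reason to share $W$, but no reason for the local part to be linear. Since that part need not be estimated, one may wonder whether its form matters at all. *How complicated can the local models be before the common mechanism becomes harder to find?*

Some restriction is necessary. Let $R=1$, and let each task apply its own uniformly random Boolean function to the sign pattern of $W^TX$. The labels are then independent coin flips until two images in one task share a pattern. For white images this requires $IT^2\gtrsim2^P$.

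We show that convexity of the sublevel sets is enough. We assume no smoothness, margin or bound on the size of the local models, which we call *heads*. Our results are the following.

- Two samples per task and one generalized eigendecomposition recover the mechanism. For bounded $T$, the dependence on $B$ and $P$ is that of the linear theory, without its logarithms.
- This sample complexity is optimal in $B$, $P$ and $R$ up to logarithms. Only the product $IT$ matters, so many tasks with two samples each are essentially as useful as one large task.
- One sample per task does not suffice, however many tasks there are.

The last two points differ from the linear model, where $T=1$ suffices and larger tasks reduce the total sample size [1].

### 1.1 Notations

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The orthogonal projection onto a subspace $S$ is $\Pi_S$. For matrices of equal rank, $\operatorname{dist}(U,W)=\|\Pi_{\operatorname{span}U}-\Pi_{\operatorname{span}W}\|$. The matrix $\operatorname{eigv}_R(A)$ holds the $R$ leading eigenvectors of $A$.

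The standard Gaussian measure in any dimension is $\gamma$. Its one-dimensional density, distribution function and tail are $\varphi$, $\Phi$ and $\bar\Phi$. Relative entropy is $\mathrm{KL}$, and $c,C$ denote positive absolute constants. Finally,
$$\psi(x)=\frac{x^4}{\log(2e/x)},\qquad \psi(0)=0,$$
which is increasing and convex on $[0,1]$.

## 2 Related work

**Shared Linear Representations**: For $P=1$, spectral estimators were studied in [2, 3, 4]. Sharp rates were obtained by Niu et al. [5] and, for linear regression and classification, by Cai, Chakraborty and Kpotufe [6]. Pairing samples within a task is used in [3, 4, 5]. The estimator of [5] extends to some nonlinear heads, but it is built from $\mathbb E[yX]$, which vanishes for every even head. Aliakbarpour et al. [7] treat halfspace heads without distributional assumptions, using $R+2$ samples per task.

**Convex Concepts**: Learning a convex set in $\mathbb R^d$ under $\gamma$ takes $2^{\Omega(\sqrt d)}$ samples [8]. The closest earlier result is due to Vempala [9]. He finds the relevant subspace of one convex concept from the covariance of its positive examples, with polynomially many samples from that concept. We borrow his principle that relevant directions lose variance. Here, however, no task has enough data to estimate even a mean.

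De, Nadimpalli and Servedio [10] detect convex truncation from $O(d)$ samples. Our lower bounds adapt their random slabs, and Nazarov's random polytopes [11] as used by Chen et al. [12].

**Sufficient Dimension Reduction**: Conditional covariances and differences of sample pairs are classical statistics for finding relevant directions [13, 14]. They have also been adapted to matrix-valued features [15]. Our algorithm belongs to this family. Its particular weight makes the signals of all quasiconvex tasks add without cancellation.

**Stability of Gaussian Inequalities**: Suppose conditioning on a convex set barely reduces the variance along a subspace. Courtade and Fathi [16] show that a Gaussian factor then nearly splits off in Wasserstein distance, which does not by itself control labels. For a line and a symmetric set, a dimension-free statement about labels is Conjecture 2 of [17]. We need such a statement for arbitrary subspaces and without symmetry, and prove it as a tool (Lemma 1). The proof uses Lehec's coupling of Föllmer processes [18], which Eldan and Mikulincer [19] applied to stability questions.

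## 3 Common Mechanism with Quasiconvex Heads

Task $i$ observes $T$ independent pairs $(X_{it},y_{it})$, with $X_{it}\in\mathbb R^{B\times P}$ and
$$y_{it}=f_i(W^TX_{it},\zeta_{it})\in[0,1].\tag{1}$$
Here $W$ has rank $R<B$, and $\zeta_{it}$ is an unobserved, independent standard Gaussian vector of any dimension. Each head $f_i$ is an unknown Borel function that is *quasiconvex*, meaning that every set $\{f_i\le s\}$ is convex.

Increasing transformations preserve quasiconvexity, so real labels can first be mapped into $[0,1]$. The model then extends both applications considered in [1].

- **Regression.** The label may be any increasing function of a convex function of $W^TX$ plus Gaussian noise. This includes linear heads, max pooling, and input-convex networks of any size.
- **Classification.** The label may be $0$ on an arbitrary convex set and $1$ elsewhere. An example is one class of a multiclass linear front-end with any number of classes.

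The algorithm splits the samples of each task into $\lfloor T/2\rfloor$ disjoint pairs. This gives $n=I\lfloor T/2\rfloor$ pairs, written $(X_j,y_j),(X_j',y_j')$.

**Algorithm 1: Paired CMR**

| Phase | Operation |
|---|---|
| *Differences* | $D_j\leftarrow(X_j-X_j')/\sqrt2$ |
| *Weights* | $a_j\leftarrow\max(y_j,y_j')$ |
| *Weighted scatter* | $\hat A\leftarrow\frac1n\sum_ja_jD_jD_j^T$ |
| *Plain scatter* | $\hat\Gamma\leftarrow\frac1n\sum_jD_jD_j^T$ |
| *Subspace* | $\hat W'\leftarrow\operatorname{eigv}_R(\hat\Gamma^{-1/2}\hat A\hat\Gamma^{-1/2})$ |
| *Output* | $\hat W\leftarrow\hat\Gamma^{-1/2}\hat W'$ |

The running time is $O(ITPB^2+B^3)$. The whitening is taken from [1], but the matrix $\hat A$ has to change. To see why, take white images, a unit vector $w$, and $y=\mathbf 1\{w^TXe_1>a\}$. The expectation of the matrix used in [1] is a multiple of the identity plus
$$T^{-1}\varphi(a)\big(a+(T-1)\varphi(a)\big)ww^T.$$
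For every $T$, some threshold $a$ makes this signal vanish.

Our weight comes from the identity
$$1-\max(y,y')=\int_0^1\mathbf 1\{y\le s\}\,\mathbf 1\{y'\le s\}\,ds.\tag{2}$$
It selects pairs that lie in a common convex set. On average, such pairs are no farther apart than unselected pairs in any direction, wherever the set is located.

## 4 Theoretical Analysis of Paired CMR

We keep the two statistical assumptions of [1], and allow each task an unknown mean image $\bar X_i$.

**[A1] Matrix Variate Normal.** $X_{it}=\bar X_i+\Gamma_i^{1/2}G_{it}\Delta_i^{1/2}$, where the $G_{it}$ are independent standard Gaussian matrices. The pixel covariances are unknown and scaled so that $\mathrm{Id}\preceq\Delta_i\preceq\kappa\,\mathrm{Id}$.

**[A2] Shared $B$-covariance.** $\Gamma_i=\Gamma\succ0$ for all $i$. It is unknown and has condition number $\kappa_\Gamma$.

For a subspace $S\subset\mathbb R^B$, let $y_{it}^S$ be the label obtained by redrawing $\Pi_SG_{it}$ and keeping everything else, including $\zeta_{it}$. Define
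$$\operatorname{Inf}(S)=\frac1I\sum_i\mathbb E\,|y_{i1}-y_{i1}^S|,\qquad \operatorname{err}(U)=\operatorname{Inf}\big(\operatorname{span}(\Gamma^{1/2}U)^\perp\big).$$
Thus $\operatorname{err}(U)$ measures what is lost by keeping only the channels $U^TX$. Indeed, freezing the redrawn part at a suitable value gives quasiconvex heads $g_i$ with
$$\frac1I\sum_i\mathbb E\,|y_{i1}-g_i(U^TX_{i1},\zeta_{i1})|\le\operatorname{err}(U).$$

To identify all of $W$, each of its directions must affect the labels. We measure this by
$$\lambda=\inf\{\operatorname{Inf}(S): S\text{ is a line in }\operatorname{span}(\Gamma^{1/2}W)\}.$$

**Theorem 1.** *Assume (1) and [A1]–[A2], and let $T\ge2$ and $\epsilon\in(0,1)$. Each of the following holds with probability at least $1-e^{-B}$.*

*(i) If $IT\ge C\kappa^2\psi(\epsilon)^{-2}\cdot R^2BP$, then $\operatorname{err}(\hat W)\le\epsilon$.*

*(ii) If $\lambda>0$ and $IT\ge C\kappa^2\kappa_\Gamma\psi(\lambda)^{-2}\cdot\epsilon^{-2}BP$, then $\operatorname{dist}(\hat W,W)\le\epsilon$.*

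Part (i) needs no diversity among the tasks, and its constant does not depend on the heads. The lower bounds hold already for binary labels and standard Gaussian images.

**Theorem 2.** *Let $B\ge CR$, $0<\epsilon\le c$ and $N=IT$. Let $\hat W$ be any estimator of rank $R$.*

*(i) If $RP\ge C\log^3(2N)$ and $N\log^2(2N)\le cR^2BP$, then some instance has $\mathbb E\operatorname{err}(\hat W)\ge1/200$.*

*(ii) Let $R=1$. In each of the following cases, some instance with $\lambda\ge1/200$ has $\mathbb P[\operatorname{dist}(\hat W,W)>\epsilon]\ge1/2$:*

- *(a) $T=1$;*
- *(b) $T\le P$ and $N\le c\epsilon^{-2}BP$;*
- *(c) $P\ge C\log^3(2N)$ and $N\log^2(2N)\le c\epsilon^{-2}BP$.*

Two special cases are worth noting. When $I=R=1$, we are learning one filter on non-overlapping patches. A linear head needs order $B+P$ samples, while a convex head needs order $BP$, up to logarithms.

When $I=P=1$, we obtain the subspace problem of [9]. For $C\log^3B\le R\le B/C$ and a small fixed accuracy, its sample complexity lies between $cBR^2/\log^2B$ and $CBR^2$. This exceeds the number of degrees of freedom by almost a factor of $R$.

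The idea behind Theorem 1 is as follows. By (2), the signal in $\hat A$ along a band direction is the variance lost inside the sublevel sets, summed over all $P$ pixels. The noise has size $\sqrt{BP/n}$. A head can spread its dependence so thinly that no single pixel loses noticeable variance. We show that the sum is nevertheless at least $c\,\psi$ of the influence, in any dimension. For Theorem 2, we construct heads whose labels reveal essentially nothing beyond this sum. The proofs are in Appendices A and B.

## 5 Summary and Future Work

A common mechanism can be recovered from two samples per task under arbitrary quasiconvex heads. We determined the total sample size in $B$, $P$ and $R$ up to logarithms. For one channel with constant influence and $2\le T\le P$, we determined it in $B$, $P$ and the target angle up to constants.

We do not claim that the factors $\psi(\epsilon)^{-2}$ and $\psi(\lambda)^{-2}$ are optimal, and we have not evaluated the algorithm empirically. It would be useful to close the logarithmic gap, to handle non-Gaussian images, and to allow an unknown mixture of quasiconvex and quasiconcave heads.

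## References

[1] Y. Gigi, A. Wiesel, S. Nevo, G. Elidan, A. Hassidim, Y. Matias. Spectral algorithm for low-rank multitask regression. arXiv:1910.12204.

[2] N. Tripuraneni, C. Jin, M. Jordan. Provable meta-learning of linear representations. ICML, 2021.

[3] W. Kong, R. Somani, Z. Song, S. Kakade, S. Oh. Meta-learning for mixed linear regression. ICML, 2020.

[4] J. Duchi, V. Feldman, L. Hu, K. Talwar. Subspace recovery from heterogeneous data with non-isotropic noise. NeurIPS, 2022.

[5] X. Niu, L. Su, J. Xu, P. Yang. Learning with shared representations: statistical rates and efficient algorithms. arXiv:2409.04919.

[6] T. Cai, A. Chakraborty, S. Kpotufe. The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713.

[7] M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, J. Ullman. Metalearning with very few samples per task. arXiv:2312.13978.

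[8] A. Klivans, R. O'Donnell, R. Servedio. Learning geometric concepts via Gaussian surface area. FOCS, 2008.

[9] S. Vempala. Learning convex concepts from Gaussian distributions with PCA. FOCS, 2010.

[10] A. De, S. Nadimpalli, R. Servedio. Testing convex truncation. arXiv:2305.03146.

[11] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. GAFA Seminar Notes, 2003.

[12] X. Chen, A. Freilich, R. Servedio, T. Sun. Sample-based high-dimensional convexity testing. arXiv:1706.09362.

[13] R. D. Cook, S. Weisberg. Discussion of "Sliced inverse regression for dimension reduction". JASA, 1991.

[14] B. Li, S. Wang. On directional regression for dimension reduction. JASA, 2007.

[15] B. Li, M. K. Kim, N. Altman. On dimension folding of matrix- or array-valued statistical objects. Ann. Statist., 2010.

[16] T. Courtade, M. Fathi. Stability of the Bakry–Émery theorem on $\mathbb R^n$. arXiv:1807.09845.

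[17] A. De, S. Nadimpalli, R. Servedio. Convex influences. arXiv:2109.03107.

[18] J. Lehec. Representation formula for the entropy and functional inequalities. Ann. Inst. H. Poincaré Probab. Statist., 2013.

[19] R. Eldan, D. Mikulincer. Stability of the Shannon–Stam inequality via the Föllmer process. Probab. Theory Related Fields, 2020.

[20] A. Prékopa. On logarithmic concave measures and functions. Acta Sci. Math. (Szeged), 1973.

[21] A. Ehrhard. Symétrisation dans l'espace de Gauss. Math. Scand., 1983.

[22] G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, 1986.

[23] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures Algorithms, 2007.

[24] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A - Proof of Theorem 1

Algorithm 1 solves a generalized eigenproblem. Replacing every image $X$ by $\Gamma^{-1/2}X$ therefore multiplies the spans of both $W$ and $\hat W$ by $\Gamma^{1/2}$. This preserves $\operatorname{err}$ and $\lambda$, and undoing it increases $\operatorname{dist}$ by a factor of at most $\sqrt{\kappa_\Gamma}$. We may thus assume $\Gamma=\mathrm{Id}$.

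Let $\Delta_j$ be the pixel covariance of the task containing pair $j$, and set
$$\tau=\frac1n\sum_j\operatorname{tr}\Delta_j,\qquad \hat\beta=\frac1n\sum_ja_j\operatorname{tr}\Delta_j,\qquad M=\mathbb E[\hat A-\hat\beta\,\mathrm{Id}].$$
Note that $\tau\ge1$ and $0\le\hat\beta\le\tau$.

We use three lemmas. The first converts influence into lost variance.

**Lemma 1.** *Let $g$ be a standard Gaussian vector, $K$ a convex set with $q=\gamma(K)>0$, and $E$ a subspace. Obtain $g^E$ from $g$ by redrawing $\Pi_Eg$, and put*
$$\delta=\dim E-\operatorname{tr}\operatorname{cov}(\Pi_Eg\mid g\in K),\qquad \iota=\mathbb P[\mathbf 1_K(g)\ne\mathbf 1_K(g^E)].$$
*Then $\operatorname{cov}(g\mid g\in K)\preceq\mathrm{Id}$ and $q^2\delta\ge c\,\psi(\iota)$.*

The second describes the signal, and the third bounds the noise.

**Lemma 2.** *We have $0\preceq M\preceq\tau\,\mathrm{Id}$, and the range of $M$ lies in $\operatorname{span}W$. For every subspace $S$,*
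$$\operatorname{tr}(\Pi_SM)\ge c\,\psi(\operatorname{Inf}(S)).$$

**Lemma 3.** *If $n\ge B$, then with probability at least $1-e^{-B}$,*
$$\max\big\{\|\hat A-\hat\beta\,\mathrm{Id}-M\|,\ \|\hat\Gamma-\tau\,\mathrm{Id}\|\big\}\le\eta:=C\kappa\sqrt{BP/n}.$$

We now prove the theorem. Since $n\ge IT/3$, either hypothesis gives $n\ge B$ and $\eta\le1/2$. Work on the event of Lemma 3, and define
$$\Sigma=\hat\Gamma/\tau,\qquad \tilde M=\Sigma^{-1/2}M\Sigma^{-1/2},\qquad \tilde H=\Sigma^{-1/2}(\hat A-\hat\beta\Sigma)\Sigma^{-1/2}.$$
Then $\|\Sigma-\mathrm{Id}\|\le\eta/\tau\le1/2$ and $\|\hat A-\hat\beta\Sigma-M\|\le2\eta$. Hence $\|\tilde H-\tilde M\|\le4\eta$. Also $\hat W'=\operatorname{eigv}_R(\tilde H)$.

*Part (i).* The matrix $\tilde M$ has rank at most $R$, so the $(R+1)$st eigenvalue of $\tilde H$ is at most $4\eta$. Therefore $v^T\tilde Mv\le8\eta|v|^2$ for every $v\perp\hat W'$.

Let $u$ be a unit vector in $S=(\operatorname{span}\hat W)^\perp$. Then $v=\Sigma^{-1/2}u$ is orthogonal to $\hat W'$, and $|v|^2\le2$. Thus $x=\Sigma^{-1}u$ satisfies $x^TMx\le16\eta$ and $|u-x|\le2\eta/\tau$. It follows that
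$$u^TMu\le32\eta+2\tau(2\eta/\tau)^2\le36\eta.$$
Since $\Pi_SM\Pi_S$ has rank at most $R$, Lemma 2 gives
$$c\,\psi(\operatorname{err}(\hat W))\le\operatorname{tr}(\Pi_SM)\le36R\eta.$$
Under the hypothesis of (i), the right side is at most $c\,\psi(\epsilon)$.

*Part (ii).* Applying Lemma 2 to lines shows that $M$ has range $\operatorname{span}W$, and that its $R$th eigenvalue is at least $c\,\psi(\lambda)$. The same eigenvalue bound holds for $\tilde M$ up to a constant. The Davis–Kahan theorem gives
$$\operatorname{dist}(\hat W',\Sigma^{-1/2}W)\le C\eta/\psi(\lambda).$$
Multiplication by $\Sigma^{-1/2}$ moves any subspace by at most $C\eta$. Hence $\operatorname{dist}(\hat W,W)\le C\eta/\psi(\lambda)\le\epsilon/\sqrt{\kappa_\Gamma}$. ∎

### A.1 Proof of Lemma 1

We compare $K$ with the cylinder over its slice through the barycenter. When $\delta$ is small, the argument has three parts.

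- The central slice has almost the same measure as $K$.
- Most points of $K$ lie a small fraction of the way from that slice to a nearly Gaussian point.
- Such a move increases the measure of a convex set only slightly.

We use the following classical facts.

**(F1)** Marginals of log-concave functions are log-concave [20].

**(F2)** For convex $K$ and any vector $e$, the function $s\mapsto\Phi^{-1}(\gamma(K-se))$ is concave [21].

**(F3)** For smooth Lipschitz $p$, we have $\int|p-\int p\,d\gamma|\,d\gamma\le\sqrt{\pi/2}\int|\nabla p|\,d\gamma$ [22].

**(F4)** A real log-concave variable of variance $\sigma^2$ has density at most $1/\sigma$. It exceeds its mean with probability at least $1/e$ [23].

**(F5)** Let $b$ be a Brownian motion in some filtration, and let $u$ be a progressively measurable drift. The law of $b_1+\int_0^1u_t\,dt$ has entropy at most $\frac12\mathbb E\int_0^1|u_t|^2dt$ relative to $\gamma$. For a set $A$ of positive measure, consider the Föllmer process
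$$dx_t=db_t+u_t\,dt,\quad x_0=0,\quad u_t=\nabla\log\phi_t(x_t),\quad \phi_t(x)=\mathbb P[x+b_{1-t}\in A].$$
It satisfies $x_1\sim\gamma(\cdot\mid A)$ and $\frac12\mathbb E\int_0^1|u_t|^2dt=\log(1/\gamma(A))$ [18].

We also use the following consequence of data processing, valid for probability measures $\rho,\rho'$ and any event $\mathcal A$:
$$\rho(\mathcal A)\log\frac1{\rho'(\mathcal A)}\le\mathrm{KL}(\rho\|\rho')+\log2.\tag{3}$$

#### A.1.1 Enlarge a convex set

**Lemma 4.** *Let $A$ be closed and convex, $L\ge1$ and $\theta\in(0,1)$, with $6\theta L\le\gamma(A)$. There are convex sets $Q$ and $A^+\supset A$ such that*
$$(1-\theta)A+\theta Q\subset A^+,\qquad \gamma(Q)\ge1-e^{-L},\qquad \gamma(A^+\setminus A)\le13\theta L.$$

*Proof.* We may assume $A$ is not the whole space. It is a countable intersection of halfspaces, so it lies in a polyhedron
$$A(h)=\{x:\langle u_j,x\rangle\le h_j\text{ for all }j\}$$
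with $\gamma(A(h)\setminus A)\le\theta L$. Choose an irredundant description with unit normals, and put $F(h')=\gamma(A(h'))$.

On a neighborhood of $\{h'\ge h\}$, the function $F$ is continuously differentiable, with
$$\partial_jF(h')=\varphi(h_j')\,\gamma\{x\in u_j^\perp: h_j'u_j+x\in A(h')\}.$$
By (F1), both $F$ and each $\partial_jF$ are log-concave. By irredundancy, all entries of $\sigma=\nabla F(h)$ are positive.

For $\omega\ge e^5$, let $r_\omega$ maximize
$$\omega F(h+r)-\langle\sigma,r\rangle\qquad\text{over }r\ge0.$$
A maximizer exists because $\sigma>0$. Write $F_\omega=F(h+r_\omega)$ and $J_\omega=\langle\sigma,r_\omega\rangle$.

Whenever $(r_\omega)_j>0$, optimality gives $\partial_jF(h+r_\omega)=\sigma_j/\omega$. Log-concavity then gives $\partial_jF(h+sr_\omega)\ge\omega^{-s}\sigma_j$ for $s\in[0,1]$. Integrating along the segment,
$$1\ge F_\omega-F(h)\ge J_\omega\int_0^1\omega^{-s}ds,\qquad\text{so}\qquad J_\omega\le\tfrac65\log\omega.$$

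Optimality also gives $F_\omega\ge F(h+r)-\langle\sigma,r\rangle/\omega$ for every $r\ge0$. This shows that $F_\omega\to1$ as $\omega\to\infty$. With $r=r_{\omega^2}$, it shows that $F_{\omega^2}-F_\omega\le\frac{12}5\omega^{-1}\log\omega$. Summing along $\omega,\omega^2,\omega^4,\dots$ yields
$$1-F_\omega\le\tfrac{24}5\,\omega^{-1}\log\omega.$$

Now take $\omega=e^{5L}$, $Q=A(h+r_\omega)$ and $A^+=A(h+\theta r_\omega)$. The required inclusions are immediate, and $1-\gamma(Q)\le24Le^{-5L}\le e^{-L}$. Since $\theta J_\omega\le6\theta L\le F(h)$, log-concavity of $F$ gives
$$\gamma(A^+)\le F(h)\,e^{\theta J_\omega/F(h)}\le F(h)+12\theta L.\qquad∎$$

#### A.1.2 Bound the barycenter

The case $q=1$ of Lemma 1 is trivial, so let $q<1$. Put $\ell=\log(e/q)$ and $a=\Phi^{-1}(q)$.

For a unit vector $v$, let $\mu_v$ and $\sigma_v^2$ be the mean and variance of $\langle v,g\rangle$ given $g\in K$. At $s=0$, the first two derivatives of
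$$\gamma(K-sv)=\mathbb E\big[\mathbf 1_K(g)e^{s\langle v,g\rangle-s^2/2}\big]$$
are $q\mu_v$ and $q(\sigma_v^2+\mu_v^2-1)$. Thus (F2) gives
$$1-\sigma_v^2\ge\Big(1+\frac{aq}{\varphi(a)}\Big)\mu_v^2\ge\frac{\mu_v^2}{3\ell}.$$
The last step is clear for $a\ge0$. For $a=-x<0$, it follows from the Mills ratio bound $\bar\Phi(x)/\varphi(x)\le(x^2+2)/(x^3+3x)$ and from $x^2\le2\log(1/q)$.

This proves $\operatorname{cov}(g\mid g\in K)\preceq\mathrm{Id}$. Taking $v$ parallel to $m=\mathbb E[\Pi_Eg\mid g\in K]$ also gives
$$|m|^2\le3\ell\delta.\tag{4}$$

#### A.1.3 Smooth the slices

Since $\iota\le2q$, we have $\ell\le\log(2e/\iota)$. It therefore suffices to prove $q^2\ell\delta\ge c_0\iota^4$ for an absolute constant $c_0>0$.

We may take $K$ closed. Write its points as $(x,z)\in E^\perp\times E$. For small $\alpha>0$, replace $K$ by
$$\{((x,\xi),z):(x,\sqrt{1-\alpha^2}\,z+\alpha\xi)\in K\},$$
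and regard the new Gaussian block $\xi$ as part of $x$. This preserves $q$ and multiplies $\delta$ by $1-\alpha^2$. The new $\iota$ tends to the old one as $\alpha\to0$, because $\mathbf 1_K$ is continuous almost everywhere. It is thus enough to treat the new set.

Let $K_z=\{x:(x,z)\in K\}$. The function $p(z)=\gamma(K_z)$ is now positive, smooth and Lipschitz, and $V=-\log p$ is convex by (F1). Let $Z$ have law $\mu=p\gamma/q$. This is the conditional law of $\Pi_Eg$, so $\mathbb EZ=m$.

Suppose, for a contradiction, that
$$q^2\ell\delta<c_0\iota^4.\tag{5}$$
Then $\ell\delta\le4c_0\iota^2$. For small $c_0$, this and (4) give
$$\delta\le\tfrac12,\qquad \chi:=|m|+120\delta\le\iota/16.\tag{6}$$

#### A.1.4 Bound the central slice

Integration by parts gives $\mathbb E\nabla V(Z)=-m$ and $\mathbb E\langle\nabla V(Z),Z-m\rangle=\delta$. Moreover, $\log(1/q)-\mathbb EV(Z)=\mathrm{KL}(\mu\|\gamma)\ge0$. Together with convexity, these give
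$$0\le\mathbb EV(Z)-V(m)\le\delta,\qquad \mathbb EV(Z)\le\log(1/q).\tag{7}$$
In particular, $p(m)\ge q$.

Put $\tilde V(z)=V(z)-V(m)-\langle\nabla V(m),z-m\rangle$. Then $\tilde V\ge0$ and $\mathbb E\tilde V(Z)\le\delta$.

Suppose $|z_0-m|\le1/10$. By convexity, $\tilde V\ge\tilde V(z_0)$ on a halfspace $\{\langle v,z-m\rangle\ge1/10\}$ with $|v|=1$. The variance of $\langle v,Z\rangle$ is at least $1-\delta\ge1/2$. By (F4), this halfspace has $\mu$-measure at least $1/e-\sqrt2/10>1/5$. Hence $\tilde V(z_0)\le5\delta$.

Evaluate the tangent plane of $\tilde V$ at $Z$ at such a point $z_0$, and maximize over $z_0$. This gives
$$\tfrac1{10}|\nabla\tilde V(Z)|\le5\delta+\langle\nabla\tilde V(Z),Z-m\rangle.$$
Taking expectations, $\mathbb E|\nabla\tilde V(Z)|\le60\delta$. Consequently $|\nabla V(m)|\le|m|+60\delta$ and $\mathbb E|\nabla V(Z)|\le\chi$.

By (F3), the total variation distance between $\mu$ and $\gamma$ is at most $\chi$. Since $\operatorname{cov}Z\preceq\mathrm{Id}$, we also have $\mathbb E(V(Z)-V(m))_+\le\delta+|\nabla V(m)|\le\chi$. Therefore
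$$\frac q{p(m)}\ge\int e^{-(V-V(m))_+}d\gamma\ge\mathbb E\,e^{-(V(Z)-V(m))_+}-\chi\ge1-2\chi.$$
By (6), the central slice $A=K_m$ satisfies
$$q\le\gamma(A)\le q+\iota/8.\tag{8}$$

#### A.1.5 Couple the slices

Let $b$ be a Brownian motion independent of $Z$. For each $z$, let $u^z$ be the Föllmer drift of $K_z$, driven by this same $b$.

For a convex set, the Hessian of $\log\phi_t$ lies between $-\mathrm{Id}/(1-t)$ and $0$. The equation in (F5) therefore has a strong solution. After the smoothing in A.1.3 its coefficient is continuous in $z$, so Picard iteration makes the solution jointly measurable in $z$ and $b$.

Define
$$\bar u=\int u^z\,\mu(dz),\qquad X=b_1+\int_0^1u_t^Z\,dt,\qquad \bar X=b_1+\int_0^1\bar u_t\,dt.$$
The pair $(X,Z)$ has law $\gamma(\cdot\mid K)$. By convexity, $(\bar X,m)=\mathbb E[(X,Z)\mid b]$ lies in $K$, so $\bar X\in A$.

Any law supported on $A$ has relative entropy at least $\log(1/\gamma(A))=V(m)$. Hence (F5) gives
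$$\tfrac12\mathbb E\int|\bar u|^2\ge V(m),\qquad \tfrac12\mathbb E\int|u^Z|^2=\mathbb EV(Z).$$
The drifts $\bar u$ and $u^Z-\bar u$ are orthogonal in $L^2$. By (7),
$$\tfrac12\mathbb E\int|u^Z-\bar u|^2\le\delta,\qquad \tfrac12\mathbb E\int|\bar u|^2\le\log(1/q).$$

For $\theta\in(0,1)$, extrapolate to $Y=\bar X+(X-\bar X)/\theta$. Its drift is $\bar u+(u^Z-\bar u)/\theta$, which is adapted to the filtration generated by $Z$ and $b$. By (F5) and the same orthogonality,
$$\mathrm{KL}(\operatorname{law}Y\,\|\,\gamma)\le\log(1/q)+\delta/\theta^2.\tag{9}$$

#### A.1.6 Combine the bounds

Choose $L=32q\ell/\iota\ge16$ and $\theta=\iota/(208L)$. Then $6\theta L\le q\le\gamma(A)$, so Lemma 4 provides sets $Q$ and $A^+$.

If $Y\in Q$, then $X=(1-\theta)\bar X+\theta Y\in A^+$. The law of $X$ has density at most $1/q$ with respect to $\gamma$. Using (3) and (9), the cylinder $\mathcal C=A\times E$ satisfies
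$$
\begin{aligned}
\gamma(K\setminus\mathcal C)=q\,\mathbb P[X\notin A]
&\le q\,\mathbb P[Y\notin Q]+\gamma(A^+\setminus A)\\
&\le\frac{q(\ell+\delta/\theta^2)}L+13\theta L\\
&=\frac\iota{32}+32\cdot208^2\,\frac{q^2\ell\delta}{\iota^3}+\frac\iota{16}.
\end{aligned}
$$
By (5), this is at most $\iota/8$ when $c_0$ is small. Together with (8),
$$\gamma(K\triangle\mathcal C)=2\gamma(K\setminus\mathcal C)+\gamma(A)-q\le3\iota/8.$$
Redrawing $\Pi_Eg$ does not change membership in $\mathcal C$. Hence $\iota\le2\gamma(K\triangle\mathcal C)\le3\iota/4$. This is a contradiction, since (5) forces $\iota>0$. ∎

### A.2 Proof of Lemma 2

Fix a task with pixel covariance $\Delta$. In the space of $(G,\zeta)$, the event $\{y\le s\}$ is a convex set $K_s$. Let $q_s$ be its measure.

For a unit vector $u$, put $\xi=|D^Tu|^2-\operatorname{tr}\Delta$, which has mean zero. Given that both samples of a pair lie in $K_s$, they are independent and identically distributed. So (2) gives
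$$\mathbb E[a\xi]=-\mathbb E[(1-a)\xi]=\int_0^1q_s^2\operatorname{tr}\Big(\Delta\big(\mathrm{Id}-\operatorname{cov}(G^Tu\mid K_s)\big)\Big)\,ds.\tag{10}$$
Levels with $q_s=0$ contribute nothing. The average of (10) over the tasks is $u^TMu$.

By Lemma 1 the integrand is nonnegative, so $M\succeq0$. If $u\perp W$, then $G^Tu$ is independent of $K_s$, and (10) vanishes. Hence the range of $M$ lies in $\operatorname{span}W$. Also $\mathbb E[a\xi]\le\mathbb E|D^Tu|^2=\operatorname{tr}\Delta$, so $M\preceq\tau\,\mathrm{Id}$.

Now sum (10) over an orthonormal basis of $S$, and use $\Delta\succeq\mathrm{Id}$. The result is at least $\int_0^1q_s^2\delta_s\,ds$. Here $\delta_s$ and $\iota_s$ denote the quantities of Lemma 1 for the set $K_s$ and the subspace
$$E=\{(G,0):\text{all columns of }G\text{ lie in }S\}.$$
By Lemma 1, this integral is at least $c\int_0^1\psi(\iota_s)\,ds$. Finally, $\int_0^1\iota_s\,ds=\mathbb E|y-y^S|$. Jensen's inequality, over the levels and the tasks, completes the proof. ∎

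### A.3 Proof of Lemma 3

Fix a unit vector $u$. Since $D_j^Tu\sim\mathcal N(0,\Delta_j)$, the variable $\xi_j=|D_j^Tu|^2-\operatorname{tr}\Delta_j$ has sub-exponential norm at most $C\|\Delta_j\|_F\le C\kappa\sqrt P$. The same holds for $a_j\xi_j$, because $a_j\in[0,1]$.

The two quadratic forms to be bounded are the centered averages of the $a_j\xi_j$ and of the $\xi_j$. Distinct pairs are independent. For $t\ge1$ and $n\ge B$, Bernstein's inequality [24] shows that each average exceeds $t\kappa\sqrt{BP/n}$ in absolute value with probability at most $2e^{-ctB}$.

The sphere has a $1/4$-net of size at most $9^B$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. A union bound, with $t$ a large constant, proves the lemma. ∎

## Appendix B - Proof of Theorem 2

We draw $W$ and the heads independently at random, and write $\mathcal Q_W$ for the law of the data averaged over the heads.

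Suppose that $\mathrm{KL}(\mathcal Q_W\|\mathcal Q_{W'})\le\mathcal K$ throughout the support of the prior. Suppose also that every fixed guess succeeds with prior probability at most $e^{-H}$. Applying (3) to the joint law and the product of its marginals gives Fano's inequality:
$$\mathbb P[\text{success}]\le(\mathcal K+\log2)/H.\tag{11}$$

We use two priors.

- **Local prior**, for part (ii). Take a $1/2$-separated set of $e^{cB}$ unit vectors $\vartheta\in\mathbb R^{B-1}$. Let $w$ be uniform on the vectors $(\sqrt{1-64\epsilon^2},\,8\epsilon\vartheta)$. Their pairwise values of $\operatorname{dist}$ lie in $(2\epsilon,16\epsilon]$. Success means $\operatorname{dist}(\hat W,w)\le\epsilon$, so $H\ge cB$.
- **Global prior**, for part (i). Let $W$ be a uniformly random orthonormal frame, and take $\hat W$ orthonormal. Success means $\|\hat W^TW\|_F^2>R/4$. For fixed orthonormal $U$, the function $\|U^TW\|_F$ is 1-Lipschitz, with mean at most $R/\sqrt B\le\sqrt R/4$. Concentration on the rotation group [24] gives $H\ge cRB$.

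For part (ii), it suffices to show that the overall success probability is at most half of $\mathbb P[\lambda\ge1/200]$. Conditioning on that event then yields the required instance.

### B.1 One sample per task

Let $f_i(z)=\mathbf 1\{s_iz_1>0\}$, with independent uniform signs $s_i$. Then $\lambda=1/2$. When $T=1$, the labels are independent fair bits, independent of the images. So $\mathcal K=0$, and (11) proves (ii)(a).

### B.2 Random slabs

Let $\alpha$ be the median of the absolute value of a standard normal variable. Each task is independently *active* with probability $1/2$. An active task draws $v$ uniformly from the unit sphere of $\mathbb R^P$ and uses
$$f(z,\zeta)=\mathbf 1\{|\langle v,z\rangle+\zeta|>\sqrt2\,\alpha\}.$$
An inactive task uses $\mathbf 1\{\zeta>0\}$. Both heads are quasiconvex.

The function $\operatorname{sign}(|x|-\alpha)$ is even, with Gaussian mean zero and variance one. By its Hermite expansion, its correlation at two $r$-correlated standard normals is $\sum_{j\ge1}c_jr^{2j}$, where $c_j\ge0$ and $\sum_jc_j=1$. Put $k(r)=\sum_jc_j(r/2)^{2j}$. For $|r|,|\rho|\le1$,
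$$k(r)\le r^2/4,\qquad 0\le k(r)-k(\rho r)\le(1-\rho^2)r^2/4.$$

An active task has influence $(1-k(1))/2\ge3/8$. With probability at least $1/2$, at least half the tasks are active, and then $\lambda\ge3/16$.

Let $\mathcal L_w$ be the likelihood ratio of the data of an active task, averaged over $v$, with respect to the data of an inactive task. Put $\rho=\langle w,w'\rangle$ and $r=\langle v,v'\rangle$, for independent $v,v'$. Under the inactive law,
$$\langle\mathcal L_w,\mathcal L_{w'}\rangle=\mathbb E(1+k(\rho r))^T.$$
The even moments of $r$ are at most those of $\mathcal N(0,1/P)$. For $T\le P$, it follows that
$$\|\mathcal L_w-\mathcal L_{w'}\|_{L^2}^2\le\frac T2(1-\rho^2)\,\mathbb E\big[r^2e^{Tr^2/4}\big]\le\sqrt2\,\frac TP(1-\rho^2).$$

The data of one task have density $(1+\mathcal L_w)/2\ge1/2$. Bounding relative entropy by the chi-square divergence gives at most $T(1-\rho^2)/P$ per task. Since $1-\rho^2\le256\epsilon^2$, we get $\mathcal K\le256\epsilon^2N/P$. Now (11) proves (ii)(b).

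### B.3 Random polytopes

Put $d=RP$ and $h^2=C_1\log(2N)$. We choose $C_1$ large, and then choose the constant in $d\ge C\log^3(2N)$ large in terms of $C_1$. Call a probability *negligible* if these choices make it at most $10^{-4}$.

Let $\mathcal Z$ be a Poisson process on $\mathbb R^d$ with intensity $\nu=\gamma/\bar\Phi(h)$. All tasks use the same head,
$$f(z)=\mathbf 1\{\mathcal Z\cap H(z)\ne\emptyset\},\qquad H(z)=\{g:\langle g,z\rangle>h\sqrt d\}.$$
Its zero set is a polyhedron, so $f$ is quasiconvex. Write $z_1,\dots,z_N$ for the vectorized matrices $W^TX_{it}$.

#### B.3.1 Regular points

With $s=|z|^2/d$, we have $\nu(H(z))=\bar\Phi(h/\sqrt s)/\bar\Phi(h)$. On the interval $|s-1|\le h^{-2}$, the logarithmic derivative of this function lies in $[0,h^2]$. This follows for large $h$ from $\varphi(x)/\bar\Phi(x)\le x+1$.

On this interval, therefore, $\nu(H(z))\in[1/e,e]$. The function $\pi(s)=1-e^{-\nu(H(z))}$ takes values in $[0.3,0.94]$ there and is $h^2$-Lipschitz. Extend $\pi$ continuously by constants outside the interval.

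Call a list of points *regular* if each satisfies $|s-1|\le h^{-2}$ and all pairwise inner products are at most $d/3$. A list of $N+1$ independent standard Gaussian points is irregular with probability at most $CN^2e^{-cd/h^4}$, which is negligible.

Two points of a regular list satisfy $|z+z'|^2\le3d$. Hence
$$\nu(H(z)\cap H(z'))\le\bar\Phi(2h/\sqrt3)/\bar\Phi(h)\le e^{-h^2/6}.\tag{12}$$

#### B.3.2 Reduce to independent labels

Given regular training points, define new labels as follows. Label $t$ uses $\mathcal Z$ on $H(z_t)\setminus\bigcup_{t'<t}H(z_{t'})$, and a fresh independent copy of $\mathcal Z$ on the rest of $H(z_t)$. The new labels are independent. By (12), they all agree with the true labels except with probability at most $N^2e^{-h^2/6}$.

Thus $\mathcal Q_W$ is within negligible total variation distance of a *radial model*. In that model the samples are independent, and $y$ is Bernoulli with parameter $\pi(\|W^TX\|_F^2/d)$.

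For orthonormal $W,W'$, the relative entropy between the two radial models is at most
$$\frac{CNh^4}{d^2}\,\mathbb E\big(\|W^TX\|_F^2-\|W'^TX\|_F^2\big)^2\le\frac{CNh^4}{R^2P}\,\|WW^T-W'W'^T\|_F^2.\tag{13}$$
We apply (11) in the radial model. Passing back to $\mathcal Q_W$ changes the success probability by a negligible amount.

#### B.3.3 Proof of (ii)(c)

Here $\lambda=\mathbb P[f(Z)\ne f(Z')\mid\mathcal Z]$ for independent standard Gaussian $Z,Z'$. If this pair is regular, then $\nu(H(Z))\le e$ and $\nu(H(Z')\setminus H(Z))\ge1/4$. The process misses the first set and meets the second with probability at least
$$e^{-e}(1-e^{-1/4})>0.014.\tag{14}$$
Hence $\mathbb E\lambda\ge1/100$, and so $\mathbb P[\lambda\ge1/200]\ge1/200$.

Under the local prior, (13) gives $\mathcal K\le CNh^4\epsilon^2/P$. For suitable constants in the theorem, the success probability is at most $1/400$. This proves (ii)(c).

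#### B.3.4 Proof of (i)

Under the global prior, (13) gives $\mathcal K\le CNh^4/(RP)$. By (11), we have $\|\hat W^TW\|_F^2\le R/4$ with probability at least $0.7$.

Draw fresh standard Gaussian matrices $G,G'$, and put
$$Z=W^TG,\qquad Z'=W^T\big(\hat W\hat W^TG+(\mathrm{Id}-\hat W\hat W^T)G'\big).$$
Then $\mathbb E\operatorname{err}(\hat W)=\mathbb P[f(Z)\ne f(Z')]$.

Each of $Z$ and $Z'$, taken separately, is standard Gaussian and independent of the training points. Given $W$ and $\hat W$, their inner product has mean $P\|\hat W^TW\|_F^2$ and variance at most $2d$. When that mean is at most $d/4$, Chebyshev's inequality makes the event $\langle Z,Z'\rangle>d/3$ negligible. So the list $z_1,\dots,z_N,Z,Z'$ is regular with probability at least $1/2$.

Let $\mathcal H=\bigcup_tH(z_t)$. Condition on $W$, the training images, $G$, $G'$, the estimator's randomness, and $\mathcal Z\cap\mathcal H$. These determine $Z$ and $Z'$, while $\mathcal Z$ remains Poisson outside $\mathcal H$.

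Suppose the list is regular. By (12), the set $H(Z')\setminus(\mathcal H\cup H(Z))$ has $\nu$-measure at least $1/4$. As in (14), with conditional probability at least $0.014$, the process meets this set and misses $H(Z)\setminus\mathcal H$. In that case $f(Z)\ne f(Z')$, unless $\mathcal Z$ meets $H(Z)\cap\mathcal H$.

The points $z_1,\dots,z_N,Z$ are independent of $\mathcal Z$. By (12), the probability that they are regular and this last event occurs is at most $Ne^{-h^2/6}$, which is negligible. Altogether,
$$\mathbb E\operatorname{err}(\hat W)\ge0.007-10^{-4}>1/200.$$
This is an average over $W$ and $f$, so some fixed instance satisfies the same bound. ∎
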